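# Approximate equilibria under ex post regulation of off-network pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payments from content providers (CPs) to an Internet service provider (ISP) can be regulated *ex post*: prices are set first, and a regulator then divides the revenue from each CP's traffic in fixed proportions. Altman, Hanawal and Sundaresan showed that with two CPs this game can lack a pure Nash equilibrium. We study how far from equilibrium it can be with one ISP and $n\ge2$ CPs. Our measure is the infimum of the factors $\rho$ such that, at some pure price profile, no player can multiply its utility by more than $\rho$.

For their linear demand and equal sharing weights, the worst-case factor is exactly $n$. For weights within a ratio $\Gamma$ of each other, it is $\Theta(n+n^{2/3}\Gamma^{1/3})$. We then allow any continuous demand for substitutes that derives from a surplus function, has bounded revenues, and has own-price effects dominating cross-price effects. With equal weights the factor is at most $(1+o(1))\,n\ln n$, and we construct markets where it is $\Omega(n\log n/(\log\log n)^2)$. With unequal weights the worst case is $n\sqrt\Gamma$, up to a factor $O(\log n)$.

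**Keywords:** network neutrality, off-network pricing, proportional sharing, approximate equilibrium

## 1. Introduction

In a nonneutral network, a last-mile ISP may charge a CP for access to its subscribers. Altman, Hanawal and Sundaresan [1] proposed two ways to regulate this off-network price. Under *ex ante* regulation, the side payment is fixed before the providers choose what to charge users. Under *ex post* regulation, it is fixed afterwards, so that revenue is shared in prescribed proportions.

With one CP, ex post regulation aligns the two providers and gives users lower prices. With several CPs it creates a conflict. The ISP receives a share of every CP's revenue and wants monopoly prices, while each CP wants to undercut its rivals. Only the sum of the ISP's price and the CP's price matters, so either side can undo a move by the other. For two CPs, under a concavity condition on the weights, a pure equilibrium exists only when one CP has a large advantage in advertising revenue [1, Theorem 4].

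Nonexistence alone does not tell a regulator how serious the conflict is. If at some prices nobody could gain more than a few percent, small costs of changing prices might keep the market there. In this paper we bound the gain that is unavoidable.

### 1.1 Related works on regulation and approximate equilibria

The closest work is [1]. It treats the ex post game for at most two competing CPs, considers exact equilibria, and ends by asking what changes under more general demand. Altman, Legout and Xu [2] study bargaining before and after pricing for one CP, with quality of service. We know of no earlier bounds on approximate equilibria of the ex post game.

Chen, Jiang and Jasin [3] bound the revenue lost at the exact equilibrium of competing sellers with linear demand. Their guarantee vanishes as cross-price effects approach own-price effects. In our game lost revenue is the ISP's incentive to deviate, so we must balance it against the incentives of the CPs.

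In other pricing games, Babaioff, Nisan and Paes Leme [4] rule out pure $\epsilon$-equilibria for small $\epsilon$, and Chaudhury et al. [5] rule out $1.363$-approximate equilibria in data markets. For weighted congestion games with $n$ players, Christodoulou et al. [6] place the worst-case factor between $\Omega(n/\log n)$ and $n$. These games have no counterpart of the ISP, which can reset every price.

Several of our ingredients have precedents.

- The extension of linear demand to prices at which some goods do not sell is standard; see [7].
- Logarithmic terms that enforce revenue targets appear in convex programs for Fisher markets [8].
- Buyer populations that yield equal revenue at different price scales are common in item pricing; see [9].
- The $n\log n$ behavior of sums of reciprocal distances, which drives our last lower bound, is classical in analysis [10].

### 1.2 Objective and contributions

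Our objective is to find the best approximation factor that can be guaranteed in pure strategies. The worst-case values are below. The class of general substitutes is defined in Section 3.1.

| Demand | Equal weights | Weight ratio at most $\Gamma$ |
|---|---|---|
| Linear | exactly $n$ | $\Theta(n+n^{2/3}\Gamma^{1/3})$ |
| General substitutes, upper bound | $(1+o(1))\,n\ln n$ | $O(n\log n+n\sqrt{\Gamma\log n})$ |
| General substitutes, lower bound | $\Omega\big(n\log n/(\log\log n)^2\big)$ | also $n\sqrt\Gamma/3$ |

Section 2 describes the game and treats linear demand. For equal weights it also gives the dependence on the demand slopes, up to a constant factor. Section 3 treats general substitutes, with no concavity assumption on revenues. Section 4 discusses what remains open. The two longer proofs are in the appendices.

## 2. The case of linear demand

There is one ISP and there are $n\ge2$ CPs. The parameters are as follows.

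| Parameter | Description |
|---|---|
| $p^s_i,\ p^c_i\in\mathbb R$ | Unit prices for content $i$, paid by users to the ISP and to CP $i$ |
| $p^a_i\ge0$ | Advertising revenue of CP $i$ per unit demand |
| $m_i$ | The *margin* $p^s_i+p^c_i+p^a_i$ |
| $d_i(m)$ | Demand for content $i$, written as a function of the margins |
| $R_i(m)$ | The revenue $m_id_i(m)$ from content $i$ |
| $\gamma_i\in(0,1)$ | Weight of the ISP relative to CP $i$ |
| $\Gamma\ge1$ | An upper bound on $\max_i\gamma_i/\min_i\gamma_i$ |

The timing is that of [1].

1. The ISP chooses the vector $p^s$, and simultaneously each CP $i$ chooses $p^c_i$.
2. Users choose their demands.
3. The regulator makes CP $i$ pay the ISP $\gamma_i(p^c_i+p^a_i)-(1-\gamma_i)p^s_i$ per unit demand.

The ISP's utility is therefore $\sum_i\gamma_iR_i(m)$, and that of CP $i$ is $(1-\gamma_i)R_i(m)$. As in [1], losses are shared in the same way as gains. We say that CP $i$ *earns* $R_i$, since the factor $1-\gamma_i$ cancels in every comparison.

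CP $i$ can move $m_i$ anywhere, and the ISP can move the whole vector $m$ anywhere. For $\rho\ge1$, we thus call $m$ a *$\rho$-equilibrium* if
$$
R_i(m_i',m_{-i})\le\rho R_i(m)\ \text{ for all } i,\ m_i',
\qquad
\sum_i\gamma_iR_i(m')\le\rho\sum_i\gamma_iR_i(m)\ \text{ for all } m'.
$$
Taking $m_i'=0$ shows that all revenues at a $\rho$-equilibrium are nonnegative. The *factor* of a market is the infimum of the $\rho$ for which it has a $\rho$-equilibrium.

### 2.1 Demand function

In [1], the demand at total prices $p=p^s+p^c$ is $D_0-\alpha p_i+\beta\sum_{j\ne i}p_j$ when all demands are positive. Otherwise, the prices of the unused contents are replaced by the common threshold at which their demand vanishes. We assume $D_0>0$ and $\alpha>(n-1)\beta>0$. Define $a,b,v_i>0$ by
$$
a=\frac1{\alpha+\beta},\qquad a+nb=\frac1{\alpha-(n-1)\beta},\qquad v_i=(a+nb)D_0+p^a_i .
$$
With $J$ the all-one matrix, the inverse of $(\alpha+\beta)I-\beta J$ is $aI+bJ$. The demand is therefore the unique solution of
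$$
d_i=\frac{[v_i-m_i-z]_+}{a},\qquad z=b\sum_jd_j. \tag{1}
$$
Here $z$ is a congestion cost, and the threshold price of [1] is $(a+nb)D_0-z$. All positive values of $a,b,v_1,\dots,v_n$ arise from admissible parameters. We also use
$$
\chi=\frac{\alpha+\beta}{\alpha-(n-1)\beta}=1+\frac{nb}a,\qquad \kappa=\frac b{a+(n-1)b}<1 .
$$
The number $\chi$ compares the sensitivity of demand to relative prices with its sensitivity to the common price level.

If $q=d(m)$ and $Q=\sum_iq_i$, then $R_i(m)=q_i(v_i-aq_i-bQ)$. Conversely, any $q\ge0$ is the demand at the margins $m(q)$ given by $m_i(q)=v_i-aq_i-bQ$.

CP $i$ can deviate so as to obtain any demand $t>0$. By (1), it then earns $t(v_i-at-z')$, where $z'$ is the unique root of
$$
z'=bt+\frac ba\sum_{j\ne i}[v_j-m_j-z']_+ . \tag{2}
$$
The next two lemmas bound such deviations from below and from above.

**Lemma 1.** *At any $m$ with total demand $Q$, and for any $t>0$, CP $i$ has a deviation earning at least $t\,(v_i-2at-b\max\{Q,t\})$.*

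*Proof.* Let $q=d(m)$ and $\bar z=at+b\max\{Q,t\}$. By (1), $v_j-m_j\le aq_j+bQ$. So at $z'=\bar z$ the right side of (2) is at most
$$
bt+b\sum_j[q_j-t]_+\le bt+b[Q-t]_+\le\bar z .
$$
The right side is nonincreasing in $z'$, so the root is at most $\bar z$. ∎

**Lemma 2.** *Let $q\ge0$ have sum $Q$. Put $u_i=[v_i-bQ]_+$ and $f_i(t)=t(u_i-at)$, and suppose that $(2+\kappa)aq_i\le u_i$. Then $R_i(m(q))=f_i(q_i)$. A deviation of CP $i$ from $m(q)$ to demand $t$ earns at most $f_i(\max\{t,q_i\})$, and also at most $t(v_i-(a+b)t)$.*

*Proof.* If $q_i>0$, then $u_i=v_i-bQ$, which gives the first claim. The last claim holds because $z'\ge bt$. With $z=bQ$, equation (2) reads
$$
z'=bt+b\sum_{j\ne i}[q_j-(z'-z)/a]_+ .
$$
For $t\ge q_i$ it gives $z'\ge z$, so the deviation earns at most $f_i(t)$.

For $t<q_i$ its root is $z'=z-\kappa a(q_i-t)$, and the deviation earns $t(u_i-at+\kappa a(q_i-t))$. This is concave in $t$, with derivative $u_i-(2+\kappa)aq_i\ge0$ at $q_i$. It is therefore at most $f_i(q_i)$. ∎

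Our main construction keeps total demand at a monopoly level and redistributes it among the CPs.

**Lemma 3.** *Let $w_1,\dots,w_n>0$ and $\theta\in[0,1)$. Let $q^*$ maximize $\sum_iw_iR_i(m(q))$ over $q\ge0$. Put*
$$
R_i^*=R_i(m(q^*)),\qquad Q=\sum_iq_i^*,\qquad \omega=\max\Big\{1,\frac{\max_iv_i}{2(a+b)Q}\Big\}.
$$
*There is an $m$ such that $R_i(m)\ge\max\{\theta,(1-\theta)/n\}\,R_i^*\ge0$ for all $i$, and no CP can multiply its earnings by more than $n\omega/(1-\theta)$. If all $w_i$ are equal, then $\omega=1$.*

*Proof.* The objective tends to $-\infty$ as $q$ grows and is positive for small $q\neq0$. Hence $q^*$ exists and $Q>0$. The first order conditions are
$$
w_i(v_i-2aq_i^*-bQ)\le b\sum_jw_jq_j^*,\quad\text{with equality if }q_i^*>0 .
$$
For equal $w_i$ they give $v_i\le2(a+b)Q$, so $\omega=1$. In general, with the notation of Lemma 2, they give $u_i\ge(2a+b)q_i^*$. Since $\kappa a\le b$, we obtain $q_i^*\le c_i:=u_i/((2+\kappa)a)$.

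Let $\hat q_i=\min\{Q,u_i/(2a)\}$, which maximizes $f_i$ on $[0,Q]$. Put
$$
l_i=\max\{\theta q_i^*,\ (1-\theta)\hat q_i/n\}.
$$
Since $\hat q_i/n\le u_i/(4a)$, we have $l_i\le c_i$. Also $\sum_il_i\le Q\le\sum_ic_i$. Choose $q$ with $l_i\le q_i\le c_i$ and sum $Q$, and let $m=m(q)$.

The function $f_i$ is concave, vanishes at $0$, and is nondecreasing on $[0,c_i]$. Hence
$$
R_i(m)=f_i(q_i)\ge\max\Big\{\theta f_i(q_i^*),\ \frac{1-\theta}n f_i(\hat q_i)\Big\}.
$$
As $0\le R_i^*=f_i(q_i^*)\le f_i(\hat q_i)$, the bound on revenues follows.

It remains to show that every deviation earns at most $\omega f_i(\hat q_i)$. For demands $t\le Q$ this follows from Lemma 2. For $t\ge Q$, the bound $t(v_i-(a+b)t)$ is largest at
$$
t_0=\max\Big\{Q,\frac{v_i}{2(a+b)}\Big\}\le\omega Q .
$$
There it is at most $t_0(v_i-(a+b)Q)\le(t_0/Q)f_i(Q)\le\omega f_i(\hat q_i)$. ∎

### 2.2 Equal weights

Let $\rho_{\rm lin}(n,\Gamma)$ be the supremum of the factor over linear markets with $n$ CPs and weight ratio at most $\Gamma$.

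**Theorem 1.** *Consider linear demand with $n\ge2$ CPs and equal weights.*

*(a) For all advertising revenues there is a $\min\{n,(1+\sqrt\chi)/2\}$-equilibrium.*

*(b) If the advertising revenues are equal and a $\rho$-equilibrium exists, then*
$$
\rho\ge\min\Big\{\frac n2,\frac{\sqrt\chi}6\Big\}\qquad\text{and}\qquad\rho\ge n-\frac{8n^3\chi}{(\chi-1)^2}.
$$

*In particular, $\rho_{\rm lin}(n,1)=n$.*

*Proof.* (a) Lemma 3 with equal $w_i$ and $\theta=0$ gives an $n$-equilibrium.

For the other bound let $\lambda=\sqrt\chi$. Choose $q$ with $(1+\lambda)aq_i=[v_i-bQ]_+$ and $Q=\sum_iq_i$. Such a $Q$ exists by the intermediate value theorem. Since $n\ge2$,
$$
\kappa=\frac{\chi-1}{n+(n-1)(\chi-1)}\le\frac{\chi-1}{\chi+1},
\qquad\text{so}\qquad 1+\kappa\le\frac{2\chi}{\chi+1}\le\lambda .
$$
Lemma 2 therefore applies at $m(q)$. CP $i$ earns $\lambda aq_i^2$, and any deviation earns at most $u_i^2/(4a)=(1+\lambda)^2aq_i^2/4$. This is at most $(1+\lambda)/2$ times its earnings.

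Next let the ISP deviate to demands $q'$ with sum $Q'$. Since $v_i\le(1+\lambda)aq_i+bQ$, total revenue becomes at most
$$
a\sum_iq_i'\big((1+\lambda)q_i-q_i'\big)+bQ'(Q-Q')\le\frac{(1+\lambda)^2a}4\sum_iq_i^2+\frac{bQ^2}4 .
$$
We have $bQ^2\le nb\sum_iq_i^2=(\lambda^2-1)a\sum_iq_i^2$. The right side is thus at most $\frac{1+\lambda}2\sum_i\lambda aq_i^2$, as required.

(b) Write $v$ for the common value of the $v_i$. Let $Q$ be the total demand at a $\rho$-equilibrium, and put $u=v-bQ$. Total revenue is at most $uQ$, while the ISP can bring it to $nv^2/(4a\chi)$. Hence $u,Q>0$ and $v>bQ$. With $y=nu/(aQ)$, the ISP's condition gives
$$
\rho\ge\frac{nb^2Q^2}{4a\chi uQ}=\frac{(\chi-1)^2}{4\chi y}. \tag{3}
$$
Some CP earns at most $uQ/n$. By Lemma 1 it can earn at least $t(u-2at)$ for any $t\in(0,Q]$. Taking $t=Q$ gives
$$
\rho\ge n(1-2n/y). \tag{4}
$$

If $y\ge4n$, then (4) gives $\rho\ge n/2$. If $y<4n$, we may take $t=u/(4a)$, which gives $\rho\ge y/8$. Multiplying by (3) yields $\rho^2\ge(\chi-1)^2/(32\chi)$. This is at least $\chi/36$ when $\chi\ge36$. For smaller $\chi$, the bound $\rho\ge\sqrt\chi/6$ is trivial. This proves the first inequality.

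For the second we may assume $\rho\le n$. Then (3) gives $1/y\le4n\chi/(\chi-1)^2$, and we substitute in (4).

Letting $\chi\to\infty$ proves the last statement. ∎

*Remarks.* 1) For given $n,\alpha,\beta$ and equal weights, the worst factor over advertising revenues is $\Theta(\min\{n,\sqrt\chi\})$. It tends to $1$ as $\beta\to0$, so the nonexistence found in [1] is mild when congestion is weak.

2) The markets in (b) satisfy the condition of [1, Theorem 3]. Under ex ante regulation, they have an exact equilibrium in which every CP has positive demand.

### 2.3 Unequal weights

**Theorem 2.** *For all $n\ge2$ and $\Gamma\ge1$,*
$$
\max\big\{n,\tfrac14n^{2/3}\Gamma^{1/3}\big\}\le\rho_{\rm lin}(n,\Gamma)\le2\max\big\{n,n^{2/3}\Gamma^{1/3}\big\}.
$$

*Proof.* For the upper bound, apply Lemma 3 with $w=\gamma$ and $\theta=1/2$, and keep its notation $q^*,Q,\omega$. We obtain a $2n\omega$-equilibrium. This suffices unless $\omega>\max\{1,(\Gamma/n)^{1/3}\}$, which we now assume.

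The objective is stationary under rescaling of $q^*$. Therefore the ISP's largest possible utility equals
$$
\sum_i\gamma_iq_i^*(aq_i^*+bQ)\le\gamma_{\max}(a+b)Q^2 .
$$
On the other hand, serving only a CP with the largest $v_i$ gives revenue $v_i^2/(4(a+b))=(a+b)Q^2\omega^2$.

Apply Lemma 3 again, with equal $w_i$ and $\theta=1/2$. Now no CP can multiply its earnings by more than $2n$, and the ISP's utility is at least $\gamma_{\min}(a+b)Q^2\omega^2/2$. The ISP can gain a factor of at most $2\Gamma/\omega^2\le2n^{2/3}\Gamma^{1/3}$.

The lower bound $n$ comes from Theorem 1. For the other one, put
$$
V=\Big(\frac{4\Gamma}{n-1}\Big)^{1/3},\qquad\rho_0=\frac{(n-1)V}4=\frac\Gamma{V^2}\ge\tfrac14n^{2/3}\Gamma^{1/3}.
$$
If $V\le4$, then $\rho_0<n$ and we are done. Otherwise take $b=1$, $v_1=1$ and $\gamma_1=1/2$. For $j\ge2$ take $v_j=V$ and $\gamma_j=1/(2\Gamma)$. Consider a $\rho$-equilibrium with total demand $Q$.

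- If $Q\ge1$, then $R_1\le0$, and the other revenues sum to at most $Q[V-Q]_+\le V^2/4$. The ISP can serve CP 1 alone, with revenue $1/(4(1+a))$. Hence $\rho\ge\rho_0/(1+a)$.
- If $Q<1$, some CP $j\ge2$ earns at most $V/(n-1)$. By Lemma 1 with $t=V/2$, it can earn $(1-2a)V^2/4$. Hence $\rho\ge(1-2a)\rho_0$.

Letting $a\to0$ completes the proof. ∎

*Remark.* Theorem 2 does not impose the condition of [1, Theorem 4] that makes the ISP's utility concave where all demands are positive. The last example violates that condition.

## 3. The case of general substitutes

We keep the game of Section 2 and enlarge the class of demand functions.

### 3.1 Demand function

Let $E$ be the all-one vector. A *substitutes market* has demand $d=-\nabla S\ge0$, where the users' surplus $S:\mathbb R^n\to[0,\infty)$ is continuously differentiable. We require the following.

- **(S1)** $d_i$ is nondecreasing in $m_j$ for $j\ne i$.
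- **(S2)** $d_i(m+tE)$ is nonincreasing in $t$.
- **(S3)** Total demand is nonincreasing in each $m_j$.
- **(S4)** $\mu_i:=\sup_mR_i(m)$ is finite for each $i$.

Conditions (S2) and (S3) say that own-price effects dominate. They generalize $\alpha\ge(n-1)\beta$. The demand (1) belongs to this class, with
$$
S(m)=\max_{q\ge0}\Big\{\sum_iq_i(v_i-m_i)-\frac a2\sum_iq_i^2-\frac b2\Big(\sum_iq_i\Big)^2\Big\}.
$$

The class also contains every *unit-demand market*. There, a finite mass of users have value vectors $(V_1,\dots,V_n)$ with a density and bounded support, and $p^a=0$. Each user buys the content that maximizes $V_i-m_i$, provided this maximum is positive. The surplus $S$ is the integral of $[\max_i(V_i-m_i)]_+$.

Let $\rho_{\rm sub}(n,\Gamma)$ be the supremum of the factor over substitutes markets with $n$ CPs and weight ratio at most $\Gamma$.

### 3.2 Existence of approximate equilibria

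A CP's revenue may now have any number of peaks, at prices of very different sizes. Even so, the factor is bounded in terms of $n$ and $\Gamma$ alone.

**Theorem 3.** *Let $0<\varepsilon<1/4$, and put*
$$
L=\frac{n\ln(1+n/\varepsilon)}{1-4\varepsilon},\qquad C=\frac{2n}{\varepsilon^2}.
$$
*Every substitutes market with $n$ CPs and weight ratio at most $\Gamma$ has a $\max\{L,C,\sqrt{LC\Gamma}\}$-equilibrium. Consequently,*
$$
\rho_{\rm sub}(n,1)\le(1+o(1))\,n\ln n,\qquad\rho_{\rm sub}(n,\Gamma)=O\big(n\log n+n\sqrt{\Gamma\log n}\big).
$$

See Appendix A for a proof. Its main step finds a set of CPs that all earn a substantial amount even when every other CP has margin zero. Their margins are then fixed, and the step is repeated on the others.

### 3.3 A superlinear lower bound

One might expect the bound $n$ of Theorem 1 to extend to all substitutes. It does not, even up to a constant.

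**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $n$,*
$$
\rho_{\rm sub}(n,1)\ge\frac{c\,n\ln n}{(\ln\ln n)^2}.
$$
*Also, $\rho_{\rm sub}(n,\Gamma)\ge n\sqrt\Gamma/3$ for all $n\ge2$ and $\Gamma\ge1$. Both bounds hold already for unit-demand markets.*

See Appendix B for a proof. The idea is as follows. Suppose that CPs of evenly spaced qualities share one population of users. They must offer the same surplus, so the $j$-th weakest has a margin of order at most $j$. If each is tempted by a larger population with lower values, the $j$-th weakest needs a market share of order at least $1/j$ to stay. These shares form a harmonic sum, which is the source of the logarithm.

We chain such populations so that the available revenue halves at each step. The CPs are pushed to the end of the chain, and there the ISP earns too little.

## 4. Discussion

Under ex post regulation, the unavoidable incentive to deviate can grow without bound as CPs are added. With linear demand and equal weights, its worst case is exactly $n$, and it is small when congestion is weak. Unequal weights make it unbounded even for two CPs. These facts add quantitative support to the preference for ex ante regulation expressed in [1].

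The results also answer, for this measure, the question in [1] about richer demand. General substitutes can be more unstable than linear demand by an unbounded factor, but with equal weights the worst case grows by at most a logarithm. The exponent of the weight ratio changes from $1/3$ to $1/2$.

Our bounds for general substitutes do not match exactly. A gap of order $(\log\log n)^2$ remains for equal weights, and one of order $\sqrt{\log n}$ for large $\Gamma$. The superlinear example is asymptotic and uses widely separated price scales. All our results concern pure strategies.

## Appendix A. Proof of Theorem 3

**Lemma 4.** *Consider a substitutes market with at most $n$ CPs, and a CP $k$ with $\mu_k>0$. There is an $m\ge0$ such that $R_k(m)\ge\varepsilon^2\mu_k/2$, and $R_j(m)\ge\mu_k/L$ for every $j$ with $m_j>0$.*

*Proof.* Choose $m^\circ$ such that $P=m_k^\circ$ and $M=d_k(m^\circ)$ satisfy $PM\ge(1-\varepsilon)\mu_k$. Then $P,M>0$. Write $\vee$ for the componentwise maximum. By (S3) and (S1), every $u$ with $u_k\le P$ satisfies
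$$
\sum_jd_j(u)\ge\sum_jd_j(u\vee m^\circ)\ge d_k(u\vee m^\circ)\ge M. \tag{5}
$$
Define
$$
\eta=\frac{\varepsilon P}n,\qquad T=\frac{(1-3\varepsilon)PM}{n\ln(1+n/\varepsilon)},\qquad\psi(x)=T\ln\max\{1,x/\eta\}.
$$
Raising $x$ by at most $P$ raises $\psi(x)$ by at most $T\ln(1+n/\varepsilon)$.

Consider pairs $(Z,m)$, where $Z$ is a set of CPs not containing $k$, and $m\ge0$ vanishes on $Z$. Put $u=m+\eta|Z|E$, and call the pair *admissible* if $u_k\le P$. Let
$$
F(Z,m)=S(u)+\varepsilon Mu_k+\sum_j\psi(m_j).
$$
For each $Z$, the function $F$ is continuous and tends to infinity with $m$. It therefore has a minimum over admissible pairs. Take a minimizer with $|Z|$ as large as possible.

*The margin of CP $k$ is large.* Let $\Delta=P-u_k$, and compare with the admissible pair $(\emptyset,u+\Delta E)$. Each of its margins exceeds the corresponding $m_j$ by $P-m_k\le P$. By (5), $S(u+\Delta E)\le S(u)-M\Delta$. Minimality gives
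$$
(1-\varepsilon)M\Delta\le nT\ln(1+n/\varepsilon)=(1-3\varepsilon)PM .
$$
Thus $\Delta\le(1-2\varepsilon)P$. Since $|Z|\le n-1$,
$$
m_k=P-\Delta-\eta|Z|\ge\varepsilon P+\eta. \tag{6}
$$

*Every $j\notin Z$ has $m_j>\eta$.* Suppose that $m_j\le\eta$. Then $j\ne k$ by (6). Consider the pair $(Z\cup\{j\},[m-\eta E]_+)$. Its vector $u'$ satisfies $u'\ge u$, and $u_k'=u_k$ by (6), so the pair is admissible. None of the three terms of $F$ has increased. This contradicts the maximality of $|Z|$.

*Revenues.* For $j\notin Z$, a small decrease of $m_j$ is admissible, so $\partial F/\partial m_j\le0$. Together with (S2), this gives
$$
d_j(m)\ge d_j(u)\ge T/m_j+\varepsilon M\,\mathbf 1\{j=k\}.
$$
Hence $R_j(m)\ge T\ge\mu_k/L$. By (6), also $R_k(m)\ge\varepsilon^2PM\ge\varepsilon^2\mu_k/2$. ∎

We next check that fixing the margins of some CPs leaves a substitutes market for the others. Conditions (S1) and (S4) are inherited. For (S2), raising the free margins by $t$ amounts to raising all margins by $t$ and then lowering the fixed ones. Neither step increases the demand of a free CP. For (S3), raising a free margin does not increase total demand and does not decrease the demand of any fixed CP.

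We now prove the theorem. If all $\mu_i=0$, then $m=0$ is an exact equilibrium. Otherwise choose any $k$ with $\mu_k>0$, and proceed in rounds.

In the first round, apply Lemma 4 to $k$ and fix all the positive margins it produces. In each later round, consider the market of the remaining CPs, and let $\mu'$ be the largest supremal revenue of a CP in that market. If $\mu'=0$, leave the remaining margins at zero and stop. Otherwise apply Lemma 4 to a CP whose supremal revenue is $\mu'$, and again fix the positive margins. Each round fixes at least one margin, so the process ends.

When a margin is fixed, all margins that remain free are zero, and their final values are nonnegative. By (S1), the revenue guarantees of Lemma 4 still hold at the final vector. We can now bound each player's gain.

- A CP fixed in the first round gains a factor of at most $L\max_i\mu_i/\mu_k$.
- A CP fixed in a later round earns at least $\mu'/L$. Any deviation is a point in the market of that round, so it earns at most $\mu'$.
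- A CP that is never fixed cannot earn a positive amount.
- The ISP has utility at least $\gamma_k\varepsilon^2\mu_k/2$, and can obtain at most $\sum_i\gamma_i\mu_i$.

The final vector is therefore a $\rho_k$-equilibrium, where
$$
\rho_k=\max\Big\{L\,\frac{\max_i\mu_i}{\mu_k},\ C\,\frac{\max_i\gamma_i\mu_i}{\gamma_k\mu_k}\Big\}.
$$
Let $k$ maximize $\mu_i$, let $k'$ maximize $\gamma_i\mu_i$, and put $r=\mu_k/\mu_{k'}$. Then $\rho_k\le\max\{L,C\Gamma/r\}$ and $\rho_{k'}=\max\{Lr,C\}$. The smaller of $C\Gamma/r$ and $Lr$ is at most $\sqrt{LC\Gamma}$. This proves the first statement.

Taking $\varepsilon=1/8$ gives the bound for general $\Gamma$. For $\Gamma=1$ and large $n$, take $\varepsilon=\sqrt{2/\ln n}$. Then $C=n\ln n\le L=(1+o(1))\,n\ln n$. ∎

## Appendix B. Proof of Theorem 4

Both bounds follow from one construction.

**Proposition 5.** *Let $h,\Lambda,g,s$ be positive integers such that $\Lambda^h$ divides $g$, and let $\rho,\Gamma\ge1$. Assume that*
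$$
\rho^2<2^{h-2}\,\Gamma gs, \tag{7}
$$
*and, if $h\ge2$, that*
$$
\rho<\tfrac14\,g\ln\Lambda. \tag{8}
$$
*Then some unit-demand market with $hg+s$ CPs and weight ratio $\Gamma$ has no $\rho$-equilibrium.*

We prove the proposition in Sections B.1–B.3 and choose its parameters in Section B.4.

### B.1 The market

There are $s$ *specialists*, each of weight $1/2$. The other CPs form *groups* $G_1,\dots,G_h$ of $g$ members each, with weight $1/(2\Gamma)$. Put $B_\ell=\Lambda^\ell$. Divide $G_\ell$ into $B_\ell$ blocks of equal size, and give the members of block $t$ the *quality* $t/B_\ell$. The average quality in each group exceeds $1/2$.

Users are divided into *segments* $\sigma=(\ell,k)$, where $\ell\in\{0,\dots,h\}$ is the *level*. At level $0$, the index $k$ runs from $1$ to $s$. At level $\ell\ge1$, it runs from $1$ to $B_{\ell-1}$. Each segment assigns a nominal value $v_{i\sigma}\in[0,1]$ to each CP.

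- In segment $(0,k)$, specialist $k$ and all group members have value $1$.
- In segment $(\ell,k)$ with $\ell\ge1$, each member of $G_\ell$ has value equal to its quality. Members of $G_{\ell+1},\dots,G_h$ have value $1$. If $\ell\ge2$, so do the members of blocks $t\ge k$ of $G_{\ell-1}$.
- All other values are $0$.

Within any level $\ell\ge1$, each CP's value is nonincreasing in $k$.

Order the segments lexicographically and fix $\varepsilon\in(0,1)$. The $j$-th segment $\sigma$ has *price scale* $\eta_\sigma=\varepsilon^j$. If its level is $\ell$, its mass is $K_\ell/\eta_\sigma$, where
$$
K_0=\frac g{4\rho},\qquad K_\ell=2^{-\ell}\quad(\ell\ge1).
$$
We also write $K_\sigma$ for $K_\ell$. A user in $\sigma$ values content $i$ at $\eta_\sigma(v_{i\sigma}-\varepsilon\xi_i)$, where the $\xi_i$ are independent and uniform on $[0,1]$. This defines a unit-demand market.

### B.2 Limits of approximate equilibria

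Suppose that this market has a $\rho$-equilibrium for every $\varepsilon$. Pass to a sequence $\varepsilon\to0$ along which, for all $i$ and $\sigma$:

- the normalized margin $m_i/\eta_\sigma$ converges to some $\pi_{i\sigma}\in[-\infty,\infty]$;
- the fraction of segment $\sigma$ that buys from CP $i$ converges to some $\phi_{i\sigma}$.

Revenues are nonnegative, so a CP with a negative margin makes no sales. Almost every user in $\sigma$ therefore has surplus at most $\eta_\sigma$. That surplus, divided by $\eta_\sigma$, is within $\varepsilon$ of $[\max_i(v_{i\sigma}-m_i/\eta_\sigma)]_+$. Hence no $\pi_{i\sigma}$ equals $-\infty$, and
$$
x_\sigma:=\big[\max_i(v_{i\sigma}-\pi_{i\sigma})\big]_+\in[0,1].
$$
We use four facts.

**(F1)** *If $\pi_{i\sigma}$ is finite, then $\pi_{i\sigma'}=0$ for every earlier segment $\sigma'$. If $v_{i\sigma}>x_\sigma$, then $\pi_{i\sigma'}=\infty$ for every later segment $\sigma'$.*

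Both statements follow from the separation of price scales. For the second, note that $v_{i\sigma}>x_\sigma$ forces $\pi_{i\sigma}>0$.

**(F2)** *If $\phi_{i\sigma}>0$, then $\pi_{i\sigma}=v_{i\sigma}-x_\sigma\ge0$. If $x_\sigma>0$, then $\sum_i\phi_{i\sigma}=1$. The revenue of CP $i$ converges to*
$$
r_i=\sum_\sigma K_\sigma\phi_{i\sigma}(v_{i\sigma}-x_\sigma).
$$

Indeed, whenever CP $i$ sells in $\sigma$, its normalized margin lies in $[0,1]$, and $v_{i\sigma}-m_i/\eta_\sigma$ is within $\varepsilon$ of $[\max_j(v_{j\sigma}-m_j/\eta_\sigma)]_+$. If $x_\sigma>0$, then every user in $\sigma$ buys once $\varepsilon$ is small.

We say that CP $i$ *earns in* $\sigma$ if the corresponding term of $r_i$ is positive.

**(F3)** *Suppose that every CP with positive value in $\sigma$ has $\pi_{i\sigma}=\infty$. Then $\rho r_i\ge K_\sigma v_{i\sigma}$ for all $i$.*

By (F2), $x_\sigma>0$ would require a CP with positive value and finite $\pi_{i\sigma}$. So $x_\sigma=0$. For any fixed $c\in(0,v_{i\sigma})$ and small $\varepsilon$, CP $i$ can then win the whole segment at margin $c\eta_\sigma$. This earns at least $cK_\sigma$. Let $c$ increase to $v_{i\sigma}$.

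**(F4)** *Fix a level $\ell\ge1$. Write $B=B_{\ell-1}$, $x_k=x_{(\ell,k)}$ and $x_0=1$. Then $x_0\ge x_1\ge\dots\ge x_B$. A CP can earn in $(\ell,k)$ only if its value there lies in $(x_k,x_{k-1}]$. The total limiting revenue at this level is at most $K_\ell(1-x_B)$.*

To see this, suppose that $\phi_{i,(\ell,k)}>0$. We claim that
$$
x_k\le v_{i,(\ell,k)}\le x_{k-1}.
$$
The first inequality is (F2). The second is trivial for $k=1$. For $k\ge2$, (F1) gives $\pi_{i,(\ell,k-1)}=0$, so $x_{k-1}\ge v_{i,(\ell,k-1)}\ge v_{i,(\ell,k)}$.

Such a CP exists whenever $x_k>0$, so the $x_k$ are nonincreasing. Segment $(\ell,k)$ yields at most $K_\ell(x_{k-1}-x_k)$, and these bounds telescope.

### B.3 Revenue vanishes at all levels but the last

*Level $0$.* Suppose that $x_{(0,k)}<1$ for some $k$. By (F1), every group member has $\pi_{i\sigma}=\infty$ in all segments of levels $\ell\ge1$. Group members can thus earn only at level $0$. Moreover, (F3) applies to segment $(1,1)$ and gives
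$$
\sum_{i\in G_1}r_i>\frac{K_1g}{2\rho}=K_0 .
$$
Consider the last segment of level $0$ in which some group member has a positive share. By (F1), that member has $\pi_{i\sigma}=0$ in all earlier segments. Those segments have $x_\sigma=1$ and yield nothing. Hence the group members earn in only one segment, and at most $K_0$ in total. This is a contradiction.

So $x_\sigma=1$ throughout level $0$, and this level yields no revenue.

*Levels $1\le\ell<h$.* Assume inductively that all earlier levels yield no revenue. Use the notation of (F4), and suppose that $\delta:=1-x_B>0$. Let $t$ be the least index with $t/B_\ell>x_B$.

The CPs with positive value in segment $(\ell+1,t)$ are the members of $G_{\ell+1},\dots,G_h$, together with the members of $G_\ell$ of quality above $x_B$. Each has value above $x_B$ in $(\ell,B)$, the last segment of level $\ell$. By (F1), each has $\pi_{i\sigma}=\infty$ in all later segments. These CPs therefore earn only at level $\ell$, and (F3) applies to $(\ell+1,t)$.

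First apply (F3) to the members of $G_{\ell+1}$, and bound their total earnings by (F4). This gives $\rho K_\ell\delta\ge K_{\ell+1}g/2$, that is,
$$
\delta\ge\frac g{4\rho}. \tag{9}
$$
Next apply (F3) to $G_\ell$. Every member of quality above $x_B$ satisfies
$$
r_i\ge\frac{K_\ell}{2\rho}. \tag{10}
$$

The intervals $(x_k,x_{k-1}]$, for $1\le k\le B$, are disjoint and have total length $\delta$. Fix one whose length is at least $\delta/B=\delta\Lambda/B_\ell$. It contains at least $N=\lfloor\delta\Lambda\rfloor$ of the qualities of $G_\ell$. The $j$-th smallest of them is at most $x_k+j/B_\ell$.

By (F4), a member of $G_\ell$ with this $j$-th quality earns only in $(\ell,k)$. Its earnings are therefore at most $K_\ell\,\phi_{i,(\ell,k)}\,j/B_\ell$. By (10), its share of the segment is at least $B_\ell/(2\rho j)$. Each block has $g/B_\ell$ members, and shares sum to at most $1$. Thus
$$
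1\ge\frac g{2\rho}\sum_{j=1}^N\frac1j\ge\frac g{2\rho}\ln(N+1)\ge\frac g{2\rho}\ln(\delta\Lambda).
$$
Put $y=2\rho/g$. With (9), we obtain $\Lambda\le2ye^y\le e^{2y}$. This says that $\rho\ge\frac14g\ln\Lambda$, contrary to (8). Hence $\delta=0$, and level $\ell$ yields no revenue.

*The ISP's deviation.* Only level $h$ can now yield revenue, and by (F4) it yields at most $2^{-h}$. Specialists have value $0$ there and earn nothing. The ISP's limiting utility is thus at most $2^{-h}/(2\Gamma)$.

The ISP can instead give every group member the prohibitive margin $1$, and give specialist $k$ the margin $(1-\varepsilon)\eta_{(0,k)}$. Specialist $k$ then serves all of segment $(0,k)$ and earns $(1-\varepsilon)K_0$. In the limit, the ISP's equilibrium condition requires
$$
\frac{\rho\,2^{-h}}{2\Gamma}\ge\frac{sK_0}2=\frac{sg}{8\rho}.
$$
This contradicts (7) and proves Proposition 5. ∎

### B.4 Choice of parameters

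For the second bound of Theorem 4, take $h=\Lambda=1$, $g=\lfloor n/2\rfloor$ and $s=\lceil n/2\rceil$. Then $gs\ge2n^2/9$, so (7) holds whenever $1\le\rho<n\sqrt\Gamma/3$.

For the first bound, take $\Gamma=1$ and
$$
h=\lceil2\log_2\ln n\rceil,\qquad\Lambda=\Big\lfloor\Big(\frac n{2h}\Big)^{1/h}\Big\rfloor,\qquad\rho=\frac{n\ln n}{33h^2}.
$$
Let $g$ be the largest multiple of $\Lambda^h$ not exceeding $n/(2h)$, and let $s=n-hg$. For large $n$ we have $g\ge n/(4h)$, $s\ge n/2$ and $\ln\Lambda\ge(\ln n)/(2h)$. Therefore
$$
\tfrac14g\ln\Lambda\ge\frac{n\ln n}{32h^2}>\rho,\qquad2^{h-2}gs\ge\frac{n^2\ln^2n}{32h}>\rho^2 .
$$
Proposition 5 applies. Since $h=O(\ln\ln n)$, Theorem 4 follows. ∎
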